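# The Parallel Complexity of Total Variation Minimization under Network Flow Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) minimization recovers a piece-wise constant graph signal if the labeled nodes can push a flow of twice the edge weight across every cluster boundary. We ask whether this condition, with the factor 2 raised to $\kappa$, also makes recovery fast in parallel. On graphs with $N$ nodes, recovery remains P-complete for $\kappa=(\log N)^{1-\varepsilon}$, even with two clusters and two labels. It is P-hard even to improve on the mean squared error of a constant guess by a fixed amount. Conversely, for $\kappa\ge(20\lceil\log_2N\rceil)^{k+1}$, a randomized method recovers the signal in parallel time $N^{1/k}$, up to polylogarithmic factors, for arbitrary weights. We also determine, up to absolute constants, the worst-case accuracy of the best linear interpolation rule. From $m$ labels, such a rule can guarantee a weight of order $m^{-1/(\lfloor\kappa\rfloor+1)}$ on the correct cluster, and no more.

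## I. Introduction

We study semi-supervised learning for data points that form the nodes of a weighted empirical graph. The labels are constant over clusters and are known only on a training set. TV minimization extends the known labels to the graph signal that varies least along the edges.

Jung, Hero, Mara, Jahromi, Heimowitz and Eldar [1], building on [2], show that this method is exact when the training set *resolves* the clusters. This means that the labeled nodes can route twice the weight of each boundary edge across that edge. They also give a primal-dual solver that distributes more easily than combinatorial flow algorithms, and they propose geometric convergence and warm starts as next steps. It is then natural to hope that resolved signals can be recovered in few parallel steps.

The lower bound quoted in [1] does not exclude this. It concerns message passing on a chain [3], and it disappears once distant nodes may communicate. General minimum cut and maximum flow problems are P-complete [4], [5]. However, a resolved cut is a special one: it stays optimal when each weight is multiplied by any factor between 1 and $\kappa$. Such stability makes several NP-hard cut problems tractable [6], [7]. We know of no earlier P-hardness result for stable minimum cuts. On the algorithmic side, exact flows can be found in randomized polylogarithmic time when the weights have polylogarithmically many bits [8], [9].

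A second route to fast recovery is a precomputed linear map, as in label propagation (LP). LP itself can fail badly [10], but this leaves open whether a better linear map succeeds on all resolved signals.

This paper contributes the following results.

- Proposition 1 shows that recovery is P-complete for $\kappa=(\log N)^{1-\varepsilon}$, and hence under the condition of [1].
- Proposition 2 gives parallel time $N^{o(1)}$ once $\kappa$ outgrows every power of $\log N$, and polylogarithmic time for $\kappa=N^{\varepsilon}$.
- Proposition 3 gives matching, unconditional bounds for linear maps. With $m$ labels, they become sufficient at a value of $\kappa$ between $\frac12\log_2m-1$ and $(1+o(1))\log_2m$.

Our main tool is a correspondence between resolved signals and circuits whose gates take nearly unanimous votes. Eliminating one of several candidates by such a vote is an idea from [11], [12] and [13, Sec. 1.5]. Those constructions control a vote only on some inputs, whereas we must control every vote on every input. We keep the circuits small with low-degree extensions, as in interactive proofs [14], [15]. Geometrically decreasing weights go back to [4], and our use of the minimax theorem is familiar from boosting [16].

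**Outline.** Section II states the problem. Section III relates flows to voting circuits. Section IV proves the lower bound, and Section V presents the parallel method. Linear rules are treated in Section VI.

## II. Problem Formulation

We write $\log$ for the binary logarithm and $\mathbb 1[\cdot]$ for the indicator of a statement.

### A. Resolved Graph Signals

The empirical graph $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ is connected and undirected, with $N\ge2$ nodes, $E$ edges and positive weights. Put $L:=\lceil\log N\rceil$. For disjoint node sets $A,B$, let $W(A,B)$ be the total weight of the edges between them. The edges with exactly one endpoint in $A$ form $\partial A$, with total weight $W(\partial A)$.

A graph signal $\mathbf x\in\mathbb R^N$ is observed on a nonempty training set $\mathcal M$. TV minimization computes

$$\hat{\mathbf x}\in\arg\min_{\tilde{\mathbf x}}\sum_{\{i,j\}\in\mathcal E}W_{i,j}|\tilde x_i-\tilde x_j|\quad\text{s.t. }\tilde x_i=x_i\text{ for }i\in\mathcal M.\tag{1}$$

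Given a partition of $\mathcal V$ into clusters, a boundary edge is an edge that joins two different clusters.

**Definition 1.** Let $\kappa\ge2$. A partition is *$\kappa$-resolved* if, for every orientation of its boundary edges, some flow

- carries exactly $\kappa W_e$ along each boundary edge $e$ in the chosen direction,
- carries at most $W_e$ along each other edge $e$, and
- is conserved at each node outside $\mathcal M$.

The clusters of such a partition, and the signals that are constant on each of its clusters, are also called $\kappa$-resolved.

The case $\kappa=2$ is [1, Def. 3]. Scaling the flows shows that the condition becomes stronger as $\kappa$ grows. By [1, Cor. 5], which restates [2, Thm. 3], a 2-resolved signal is the unique solution of (1).

We use the cut form of the condition, which also underlies [1, Prop. 4].

**Lemma 2.** A partition is $\kappa$-resolved if and only if every cluster $\mathcal C$ satisfies

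$$W(A,\mathcal C\setminus A)\ge\kappa\,W(A,\mathcal V\setminus\mathcal C)\quad\text{for all }A\subseteq\mathcal C\setminus\mathcal M.\tag{2}$$

*Proof.* Orient all edges of $\partial\mathcal C$ into $\mathcal C$. The flow entering $A$ through them must leave toward $\mathcal C\setminus A$, which gives (2).

Conversely, fix an orientation. The boundary flows create supplies $b_i$ at the unlabeled nodes of $\mathcal C$. By Gale's theorem [17], these can be exchanged with $\mathcal C\cap\mathcal M$ inside $\mathcal C$ if $|\sum_{i\in A}b_i|\le W(A,\mathcal C\setminus A)$ for all $A\subseteq\mathcal C\setminus\mathcal M$. This inequality follows from (2). ∎

### B. Parallel Computation

Input numbers are written in binary. A parallel algorithm uses polynomially many processors, which communicate freely. The class NC consists of the problems solvable in polylogarithmic parallel time, and RNC is its randomized version. A problem is P-hard if every polynomial-time problem reduces to it in NC. Such a problem has no NC algorithm unless P = NC.

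We use two published results.

- **(F1)** Evaluating a Boolean circuit of NAND gates on a given input is P-complete [18].
- **(F2)** An integral minimum-cost flow can be found in RNC if the capacities, supplies and costs are integers with polylogarithmically many bits [9].

## III. Network Flows and Voting Circuits

**Definition 3.** A *voting circuit* is an ordered list of nodes, consisting of *sources* followed by *gates*. Each gate $v$ has a probability distribution $p_v$ on the nodes before it. The *dissent* of a signal $\mathbf x$ on these nodes is

$$\max_{\text{gates }v}\ p_v\{u:x_u\ne x_v\}.$$

A signal with dissent below $1/2$ is determined by its source values, one majority vote at a time. We first turn a voting circuit into an empirical graph.

**Lemma 4.** Let $r,\beta\ge2$ be integers with $\kappa:=r(1-1/\beta)\ge2$. Given a voting circuit, take its sources as $\mathcal M$ and join them in a path of unit weights. Join the $t$-th gate $v$ to each node $u$ in the support of $p_v$ by an edge of weight $\beta^{-t}p_v(u)$. Then every signal with dissent at most $1/(r+1)$ is $\kappa$-resolved.

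*Proof.* Partition the nodes by their signal values. Let $\mathcal C$ be a cluster and let $A\subseteq\mathcal C\setminus\mathcal M$ be nonempty. Suppose the earliest node of $A$ is the $t$-th gate. Its distribution is supported outside $A$, so

$$W(A,\mathcal C\setminus A)\ge\beta^{-t}\frac r{r+1}.$$

The later endpoint of an edge from $A$ to $\mathcal V\setminus\mathcal C$ is a gate with number at least $t$. The edge counts toward the dissent at that gate. Hence

$$W(A,\mathcal V\setminus\mathcal C)\le\frac1{r+1}\sum_{t'\ge t}\beta^{-t'}\le\frac{\beta^{-t}}{(r+1)(1-1/\beta)},$$

and (2) holds. ∎

The converse holds with a logarithmic loss, and it does not require knowledge of the clusters.

**Lemma 5.** From $\mathcal G$ and $\mathcal M$, one can compute in RNC a voting circuit on $\mathcal V$, with sources $\mathcal M$, in which every $\kappa$-resolved signal has dissent at most $5L/\kappa$. All its probabilities are multiples of $1/\nu$, where $\nu:=2E^2$.

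*Proof.* For $i\notin\mathcal M$, let $\lambda_i$ be the largest $\lambda$ such that edges of weight at least $\lambda$ connect $i$ to $\mathcal M$. Set $\lambda_i=\infty$ on $\mathcal M$. These values are found in NC by testing connectivity at each edge weight. Order the nodes by decreasing $\lambda_i$. We construct the distributions $p_i$ for all $i\notin\mathcal M$ in parallel.

*Rounding the weights.* Fix $i$, rescale the weights so that $\lambda_i=2E$, and put $U:=\{u:\lambda_u\le\lambda_i\}$. Every edge of $\partial U$ has weight at most $2E$, since otherwise its endpoint in $U$ would have $\lambda_u>2E$. Thus $W(\partial U)\le\nu$.

Define integer weights $c_e:=\min\{\lfloor W_e\rfloor,\nu\}$. Let $\mathcal C$ be any $\kappa$-resolved cluster containing $i$. For $A\subseteq U$, inequality (2) gives $\kappa W(A\cap\mathcal C,\mathcal V\setminus\mathcal C)\le W(\partial A)$. In particular,

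$$c(U\cap\mathcal C,\mathcal V\setminus\mathcal C)\le\nu/\kappa.\tag{3}$$

Moreover,

$$c(A\cap\mathcal C,\mathcal V\setminus\mathcal C)\le2c(\partial A)/\kappa\quad\text{whenever }i\in A\subseteq U.\tag{4}$$

If some edge of $\partial A$ has weight at least $\nu$, then (4) follows from (3). Otherwise $c(\partial A)\ge W(\partial A)-E\ge W(\partial A)/2$, because a path defining $\lambda_i$ crosses $\partial A$. This again gives (4).

*A balanced flow.* Put $J:=\lceil\log E\rceil$. We send $\nu$ units from $i$ to the nodes outside $U$, which act as sinks. Each edge $e=\{u,u'\}$ with $u\in U$ provides an arc $(u,u')$ of capacity $2^Jc_e$. Its first $c_e$ units cost 1 each. For $1\le j\le J$, the units between $2^{j-1}c_e$ and $2^jc_e$ cost $N^j$ each. These convex costs are represented by parallel arcs.

A path defining $\lambda_i$ has capacity at least $2^J\cdot2E\ge\nu$, so the problem is feasible. By (F2), we can find an optimal integral flow $f$ in RNC. It is acyclic because all costs are positive. Let $p_i(u)$ be the fraction of $f$ absorbed by the sink $u$. All sinks precede $i$ in our order.

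*Locating the heavily used arcs.* For $0\le j<J$, let $A_j\subseteq U$ be the set of nodes that cannot reach a sink along arcs with $f<2^jc$. Every edge $e\in\partial A_j$ carries at least $2^jc_e$ outward and nothing inward. Therefore

$$2^jc(\partial A_j)\le\nu.\tag{5}$$

Suppose an arc $(u,u')$ has $f>2^jc$. We claim that $u\in A_j$. Removing one unit along a flow path that starts with this arc and ends at a sink saves at least $N^{j+1}$. If $u\notin A_j$, we could send this unit from $u$ to a sink over fewer than $N$ arcs, at a cost of at most $N^j$ each. This contradicts optimality. The existence of such an arc also forces $i\in A_j$, since all flow starts at $i$ and none enters $A_j$.

*Bounding the dissent.* On every arc,

$$f\le c+\sum_{j=0}^{J-1}2^jc\,\mathbb 1[f>2^jc].$$

Sum this over the arcs from $U\cap\mathcal C$ to $\mathcal V\setminus\mathcal C$. By (3)–(5), they carry at most $(2J+1)\nu/\kappa$ in total. Every flow path that ends outside $\mathcal C$ uses one of these arcs. Hence $p_i(\mathcal V\setminus\mathcal C)\le(2J+1)/\kappa\le5L/\kappa$. ∎

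## IV. A Lower Bound for Parallel Recovery

In view of Lemma 4, we want to simulate Boolean circuits with small dissent. The direct gate-by-gate simulation fails. The mean of a vote among two bits, their negations and constants is an affine function of the bits with values in $[0,1]$. Such a function differs from their NAND by at least $1/3$ on some input. A dissent of $1/3$ corresponds to $r=2$, which falls short even of $\kappa=2$. We therefore encode the whole computation at once.

### A. Two Building Blocks

Fix an integer $r\ge3$. Each node of our voting circuit will carry a Boolean function of an input string $z$. Thus each $z$ defines a signal, and we require dissent at most $1/(r+1)$ for every $z$.

An *observable* is a function $O(z)$ with values in a finite ordered set $Y$. We call $O$ *available* if, for every $T\subseteq Y$ with $|T|\le r$, some node carries $\mathbb 1[O(z)\in T]$.

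**Lemma 6.** Let $O$ be an observable with values in $Y$.

(a) If $O$ is available and $\psi:Y\to Y'$ is any map, then $\psi\circ O$ can be made available with at most $(|Y'|+1)^r|Y|^{r+1}$ new gates.

(b) Let $\psi_1,\dots,\psi_q$ be maps on $Y$, where $q\ge hr(r+1)$. Suppose that any two distinct elements of $Y$ have the same image under at most $h$ of them. If every $\psi_s\circ O$ is available, then $O$ can be made available with at most $(|Y|+1)^r$ new gates.

*Proof.* (a) Fix $T'\subseteq Y'$ with $|T'|\le r$, and put $S:=\psi^{-1}(T')$. If $|S|\le r$, add a gate that copies the node for $S$.

Otherwise, consider the sets $S'\subseteq S$ that have at least $r+1$ elements and contain every element of $S$ beyond their own $(r+1)$-th smallest. Each is determined by its $r+1$ smallest elements, so there are at most $|Y|^{r+1}$ of them. The set $S$ is one of them.

In order of increasing size, add a gate carrying $\mathbb 1[O\in S']$ for each such set. It votes uniformly over the $r+1$ sets obtained by deleting one of the $r+1$ smallest elements of $S'$. Each of these either belongs to the same family or has size $r$, so its node exists. If $O(z)\notin S'$, the vote is unanimous. If $O(z)\in S'$, at most one of the $r+1$ votes dissents.

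(b) For $|T|\le r$, add a gate carrying $\mathbb 1[O\in T]$. It votes over the nodes $\mathbb 1[\psi_s(O)\in\psi_s(T)]$, with $s$ uniform. If $O(z)\in T$, the vote is unanimous. Otherwise, at most $rh\le q/(r+1)$ values of $s$ dissent. ∎

### B. The Reduction

**Proposition 1.** Fix $0<\varepsilon<1$ and $0<\eta<1/4$. An NC algorithm maps any NAND circuit and its input to an empirical graph with integer weights and two labeled nodes, with labels 0 and 1, such that:

1. the labels extend to a $\kappa$-resolved signal $\mathbf x\in\{0,1\}^N$ with $\kappa\ge\max\{2,(\log N)^{1-\varepsilon}\}$;
2. on a specified set of at least $(1-\eta)N$ nodes, $\mathbf x$ equals the output of the circuit.

Consequently, solving (1) is P-complete under the promise in item 1.

*Proof.* Let the circuit have wire values $g_1,\dots,g_n$, where $n$ may be assumed large. The first $n_0$ wires hold the input $z$. Each later wire satisfies $g_t=1-g_ag_b$ for some $a,b<t$, and the output is $g_n$. Set

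$$r:=\lceil(\log n)^{1-\varepsilon/2}\rceil,\qquad h:=\lceil(\log n)^{\varepsilon/4}\rceil,\qquad\ell:=\lceil\log n/\log h\rceil.$$

Choose a prime $q$ between $hr(r+1)$ and $2hr(r+1)$.

*Encoding.* Assign to the wires distinct points $w_1,\dots,w_n$ of the grid $\{0,\dots,h-1\}^\ell\subseteq\mathbb F_q^\ell$. Let $\chi_t$ be the polynomial, of degree below $h$ in each variable, that equals 1 at $w_t$ and 0 on the rest of the grid. Put

$$\phi_t:=\sum_{t'\le t}g_{t'}\chi_{t'}.$$

For each $u\in\mathbb F_q^\ell$, the value $\phi_t(u)$ is an observable. If $g_t=1-g_ag_b$, then

$$\phi_t(u)=\phi_{t-1}(u)+\chi_t(u)\bigl(1-\phi_{t-1}(w_a)\phi_{t-1}(w_b)\bigr).\tag{6}$$

The sources carry $\mathbb 1[\phi_{n_0}(u)\in T]$ for all $u$ and all $T\subseteq\mathbb F_q$ with $|T|\le r$. Thus every $\phi_{n_0}(u)$ is available.

*From single values to triples.* Assume that all values of $\phi:=\phi_{t-1}$ are available. For a triple of points $\mathbf u=(u^1,u^2,u^3)$, define

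$$O_{\mathbf u}:=\bigl(\phi(u^1),\phi(u^2),\phi(u^3)\bigr).$$

Call $\mathbf u$ a *$j$-triple* if its three points agree in coordinates $j+1,\dots,\ell$. We make $O_{\mathbf u}$ available for all $j$-triples by induction on $j$. For $j=0$, the three points coincide and Lemma 6(a) applies.

Let $\mathbf u$ be a $j$-triple with $j\ge1$. Setting the $j$-th coordinate of all three points to $s\in\mathbb F_q$ gives a $(j-1)$-triple $\mathbf u[s]$. The map $s\mapsto O_{\mathbf u[s]}$ is a triple of univariate polynomials of degree below $h$. Regard this triple as an observable $Q_{\mathbf u}$ with $q^{3h}$ possible values.

All $q$ evaluations of $Q_{\mathbf u}$ are available by induction. Two distinct triples of such polynomials agree at fewer than $h$ points. Hence Lemma 6(b) makes $Q_{\mathbf u}$ available. Evaluating its three polynomials at $u^1_j,u^2_j,u^3_j$, respectively, yields $O_{\mathbf u}$. So Lemma 6(a) makes $O_{\mathbf u}$ available.

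*Advancing one wire.* Every triple is an $\ell$-triple, including $(u,w_a,w_b)$. By (6) and Lemma 6(a), every $\phi_t(u)$ can now be made available. After the last wire, some node carries $\mathbb 1[\phi_n(w_n)=1]=g_n$.

*Size.* We used Lemma 6 at most $O(n\ell q^{3\ell})$ times, on sets of size at most $q^{3h}$. The number of nodes is therefore

$$N'\le n\ell\,q^{3\ell+O(hr)}.\tag{7}$$

Since $q=O(\log^3n)$, we have $\ell\log q=O(\varepsilon^{-1}\log n)$ and $hr\log q=o(\log n)$. Thus $N'=n^{O(1/\varepsilon)}$. Append $\lceil N'/\eta\rceil$ gates that copy the output node.

*The graph.* Apply Lemma 4 with $\beta=r$ and clear denominators. For every $z$, the signal is $(r-1)$-resolved. Moreover, $r-1\ge(\log N)^{1-\varepsilon}$ for large $n$.

For the given input $z$, merge all sources with label 0 into one node, and likewise all sources with label 1. Both labels occur. Add the weights of parallel edges and discard loops. Neither side of (2) changes, so items 1 and 2 hold.

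*Complexity of the reduction.* A node is named by $t$, $j$, a triple of points, the step that created it, and at most $2r+1$ elements of the sets in Lemma 6. The output copies are named by a counter. Each name has $O(\log n)$ bits. The distribution of a named gate can be computed in logarithmic space, and hence in NC, by enumerating these sets. The same holds for the source labels. Sorting the gates by step and set size, and computing the powers of $\beta$, are NC operations.

P-hardness now follows from (F1) and the uniqueness of the solution of (1). Membership in P holds because (1) is a linear program. ∎

With one label per cluster, (2) implies the maximum flow condition of [1, Prop. 4]. The hard instances therefore pass the test proposed there. They are also hard to approximate.

**Corollary 7.** Unless P = NC, no NC algorithm achieves

$$\frac1N\|\tilde{\mathbf x}-\mathbf x\|_2^2\le\frac14-\eta$$

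on all instances of Proposition 1.

*Proof.* By the Cauchy–Schwarz inequality, the mean of $\tilde{\mathbf x}$ over the specified nodes is within $\sqrt{(1/4-\eta)/(1-\eta)}<1/2$ of the circuit output. Rounding it evaluates the circuit. ∎

The constant guess $1/2$ has error exactly $1/4$. The corollary applies to any solver with polylogarithmically many NC iterations on a state of polynomial size, including NC preconditioning and warm starts.

The weights in Proposition 1 span an exponential range. A wide range is unavoidable unless P ⊆ RNC, because (F2) solves two-label instances whose weights have polylogarithmically many bits.

## V. A Parallel Method for Large Flows

Lemma 5 reduces recovery to evaluating a voting circuit, but this circuit may be deep. Composing the distributions $p_v$ shortens it at the price of adding up the dissent over all layers. The next lemma pays only a logarithmic factor, whatever the number of layers. The idea is to average distributions only when doing so raises their entropy.

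**Lemma 8.** Consider a voting circuit with at most $N$ nodes whose gates form $B$ layers, each voting only over sources and earlier layers. Let $0<\delta<1/(40L)$ be given. In $B$ rounds of NC arithmetic, one can compute distributions $\pi_v$ on the sources such that

$$\pi_v\{u:x_u\ne x_v\}\le10L\delta$$

for every node $v$ and every signal $\mathbf x$ with dissent at most $\delta$.

*Proof.* For a source $v$, let $\pi_v$ be the point mass at $v$. Process the layers in order, using the following rule at each gate $v$.

- *Copy.* If some $u$ in the support of $p_v$ satisfies $p_v\{u':\|\pi_{u'}-\pi_u\|_1\le1\}>\delta$, set $\pi_v:=\pi_u$.
- *Average.* Otherwise, set $\pi_v:=\sum_up_v(u)\pi_u$.

Write $\operatorname{err}(v):=\pi_v\{u:x_u\ne x_v\}$, and let $H$ denote entropy in nats. We prove by induction that

$$\operatorname{err}(v)\le13\,\delta\,H(\pi_v).\tag{8}$$

This is clear for sources. It implies $\operatorname{err}(v)\le13\delta\ln N\le10L\delta<1/4$.

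Consider the copy case. If $x_{u'}\ne x_u$, then the sources with value $x_u$ have mass above $3/4$ under $\pi_u$ and below $1/4$ under $\pi_{u'}$. Hence $\|\pi_{u'}-\pi_u\|_1>1$. All nodes counted in the copy test therefore have value $x_u$. Their $p_v$-mass exceeds $\delta$, so $x_v=x_u$, and $v$ inherits (8).

In the averaging case, draw $u,u'$ independently from $p_v$. The failure of the copy test gives $\mathbb E\|\pi_u-\pi_{u'}\|_1\ge1-\delta\ge4/5$. By the triangle inequality, $\mathbb E\|\pi_u-\pi_v\|_1\ge2/5$. The inequalities of Pinsker and Jensen yield

$$H(\pi_v)-\mathbb EH(\pi_u)=\mathbb E\,D_{\rm KL}(\pi_u\|\pi_v)\ge\frac12\Bigl(\frac25\Bigr)^2>\frac1{13}.$$

Therefore

$$\operatorname{err}(v)\le\delta+\mathbb E\operatorname{err}(u)\le\delta+13\delta\,\mathbb EH(\pi_u)\le13\delta H(\pi_v).\qquad∎$$

We apply this lemma to blocks of increasing size.

**Algorithm 1.** *Input:* $\mathcal G$, $\mathcal M$, the known labels, and an integer $1\le k\le L$.

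1. Compute the voting circuit of Lemma 5. Set $B:=\lceil N^{1/k}\rceil$ and $\delta_j:=5L(10L)^j/(20L)^{k+1}$.
2. For $j=0,\dots,k-1$, split the gates into consecutive blocks of size $B^{j+1}$, the last possibly shorter. Apply Lemma 8 with $\delta_j$ to all blocks in parallel. The layers of a block are its sub-blocks of size $B^j$, and its sources are all nodes before it. Replace each $p_v$ by the resulting $\pi_v$.
3. At each unlabeled node $v$, output the label value with the largest $p_v$-mass.

**Proposition 2.** If $\kappa\ge(20L)^{k+1}$, then Algorithm 1 recovers every $\kappa$-resolved signal with high probability. It uses polynomially many processors. Its parallel time is $N^{1/k}$ times a polylogarithmic factor in the input length.

*Proof.* Only step 1 is randomized. Assume that it succeeds.

We claim that, after $j$ passes of step 2, every gate votes only over nodes before its block of size $B^j$, and every $\kappa$-resolved signal has dissent at most $\delta_j$. Lemma 5 gives the case $j=0$. Lemma 8 gives the induction step, since

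$$10L\delta_j=\delta_{j+1}\le\delta_k=2^{-k}/4<1/4.$$

As $B^k\ge N$, the final distributions are supported on $\mathcal M$. Each gives mass above $3/4$ to the correct value, so step 3 is exact.

Step 2 takes $kB$ rounds. After $j$ passes, all probabilities have the common denominator $\nu^{B^j}$, because each pass composes at most $B$ layers. Since $B^k\le2^kN\le2N^2$, all numbers have polynomially many bits. Each round can thus be performed exactly in NC. ∎

For $\kappa\ge N^\varepsilon$, we may take $k$ of order $\log N/\log\log N$, which places recovery in RNC. For $\kappa=(\log N)^{\omega(1)}$, the factor $N^{1/k}$ is $N^{o(1)}$. Hence Proposition 1 cannot be extended beyond polylogarithmic $\kappa$, unless every problem in P has randomized parallel time $O(n^{\gamma})$ for every $\gamma>0$.

## VI. When Is a Linear Rule Enough?

We now allow unlimited preprocessing of $\mathcal G$ and $\mathcal M$. A *linear rule* is a real matrix $\boldsymbol\Pi$ with unit row sums. It estimates $x_i$ by $\sum_{j\in\mathcal M}\Pi_{i,j}x_j$. LP is one example.

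The *fidelity* of a rule is the minimum of $\sum_{j\in\mathcal C\cap\mathcal M}\Pi_{i,j}$ over all $\kappa$-resolved clusters $\mathcal C$ and all $i\in\mathcal C$. This is the smallest value that the rule returns inside a cluster when the signal is the indicator of that cluster. TV minimization returns 1 there.

Throughout this section, $r:=\lfloor\kappa\rfloor+1$.

**Lemma 9.** Let $\mathcal C_1,\dots,\mathcal C_{r+1}$ be $\kappa$-resolved clusters, possibly from different partitions, with a common node $i$. Then some labeled node lies in at least $r$ of them.

*Proof.* Put $S_u:=\{t:u\in\mathcal C_t\}$ and $A:=\{u:|S_u|\ge r\}$. Suppose that $A$ contains no labeled node. By (2),

$$\sum_t\bigl[W(A\cap\mathcal C_t,\mathcal C_t\setminus A)-\kappa W(A\cap\mathcal C_t,\mathcal V\setminus\mathcal C_t)\bigr]\ge0.\tag{9}$$

An edge $\{u,u'\}$ inside $A$ contributes $-\kappa|S_u\triangle S_{u'}|$ times its weight. An edge with $u\in A$ and $u'\notin A$ contributes $|S_u\cap S_{u'}|-\kappa|S_u\setminus S_{u'}|$ times its weight. This factor is also nonpositive, since $|S_{u'}|\le r-1\le\kappa$ and $|S_u\setminus S_{u'}|\ge1$. Other edges contribute nothing.

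A path from $i$ to $\mathcal M$ contains an edge with $|S_u|=r+1>|S_{u'}|$. If $u'\in A$, its contribution is negative because $S_u\ne S_{u'}$. If $u'\notin A$, it is negative because $|S_u\setminus S_{u'}|\ge2$. This contradicts (9). ∎

**Proposition 3.** Let $\kappa\ge2$.

(a) Every empirical graph with $m$ labeled nodes has a nonnegative linear rule with fidelity at least $((r+1)m)^{-1/r}\ge\frac12m^{-1/r}$.

(b) For every $m>r$, there is an unweighted graph with at most $m$ labeled nodes on which every linear rule has fidelity at most $r/R\le4m^{-1/r}$. Here $R$ is the largest integer with $\binom Rr\le m$.

*Proof.* (a) Fix a node $i$ and any distribution on the $\kappa$-resolved clusters containing it. Let $\mu_j$ be the probability that the labeled node $j$ lies in the random cluster. Drawing $r+1$ independent clusters and applying Lemma 9 gives

$$1\le\sum_{j\in\mathcal M}(r+1)\mu_j^r.$$

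Hence $\max_j\mu_j\ge((r+1)m)^{-1/r}$. By the minimax theorem, a single distribution on $\mathcal M$ gives at least this mass to every such cluster. Use it as row $i$.

(b) Form a voting circuit whose nodes are the subsets of $\{1,\dots,R\}$ with at least $r$ elements, ordered by size. The sets of size $r$ are the sources. Each larger set $S$ votes uniformly over the sets $S\setminus\{z\}$ with $z\in S$.

For each $z$, the indicator of $\mathcal C_z:=\{S:z\in S\}$ has dissent at most $1/(r+1)$. Since $r>\kappa$, Lemma 4 with large $\beta$ makes every $\mathcal C_z$ a $\kappa$-resolved cluster.

The node $\{1,\dots,R\}$ lies in all $R$ clusters, while each source lies in exactly $r$. In the row of this node, the masses of the $R$ clusters therefore sum to $r$. One of them is at most $r/R$. From $m<\binom{R+1}r\le(e(R+1)/r)^r$ and $R\ge4$, we get $r/R\le4m^{-1/r}$.

To remove the weights, scale them to integers with total $\Omega$. Replace each node by a clique of $\lceil\kappa\Omega\rceil+1$ nodes, and each edge $e$ by $W_e$ disjoint edges between the two cliques. Label one node in each source clique.

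If a set $A$ in (2) splits a clique, then the left side is at least $\kappa\Omega$ and the right side is at most $\kappa\Omega$. Otherwise $A$ is a union of unlabeled cliques, and (2) is inherited from the weighted graph. The counting argument is unchanged. ∎

Under the condition of [1], the optimal worst-case fidelity is thus $\Theta(m^{-1/3})$.

Proposition 3 also locates the point at which linear rules become exact. If $\kappa\le\frac12\log m-1$, then $\binom{2r+1}r\le4^r\le m$, so $r/R<1/2$. Every linear rule then misclassifies some node of some resolved binary signal after rounding. If instead $2^r>(r+1)m$, the rule in (a) has fidelity above $1/2$. One weighted majority vote per node then recovers every resolved signal. This holds once $\kappa\ge(1+o(1))\log m$.

It follows that the exponent in Proposition 1 is optimal when preprocessing is free. Before the sources are merged, the graph in that proof depends only on the Boolean circuit, and its labels are computed from the input in NC. Suppose that every graph had a Boolean recovery circuit of polynomial size and polylogarithmic depth for binary signals with $\kappa=(\log N)^{1-\varepsilon}$. Then every problem in P would have such circuits. For $\kappa=(1+\varepsilon)\log N$ and large $N$, the weighted majority votes provide such recovery circuits.

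## VII. Conclusion

The flow condition of [1] guarantees exact recovery. Unless P = NC, it does not guarantee fast parallel recovery, even when its factor 2 is raised to $(\log N)^{1-\varepsilon}$. A logarithmic factor reduces recovery to one precomputed vote per node. A factor beyond every power of $\log N$ allows such votes to be found in subpolynomial parallel time.

Two gaps remain. Without preprocessing, we do not know whether recovery is P-hard for $\kappa=(\log N)^c$ with fixed $c\ge1$. For linear rules, the threshold constant in front of $\log m$ is determined only to lie between $1/2$ and $1$.
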